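# Backstepping synergistic hybrid feedbacks in one step

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the backstepping theorems of Mayhew, Sanfelice, and Teel for synergistic Lyapunov function and feedback (SLFF) pairs. From a weak, ready-made SLFF pair for an affine control system, these theorems produce an SLFF pair for the system with an integrator at its input. One calculation in a weighted error coordinate covers both theorems. When the synergy gap has a uniform positive margin, it also covers pairs that are not ready-made, with no auxiliary state and no second backstepping stage. When the switching threshold is positive, global asymptotic stability follows without a hybrid invariance principle. Two points of the original statements need correction, as counterexamples show: a bracket in one feedback formula is misplaced, and the "total" form of the gap requires an additional condition, which we determine exactly.

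## I. Introduction

Continuous feedback cannot globally asymptotically stabilize a point on a sphere or on the rotation group. Synergistic hybrid feedback avoids this obstruction by using several Lyapunov functions and switching when another one is lower than the current one by a prescribed amount. The available decrease is called the *synergy gap*.

The method is applied to the 3-D pendulum in [3]. SLFF pairs and their backstepping are introduced in [2] and generalized by Mayhew, Sanfelice, and Teel in [1], whose main results are our subject. Later work treats parametric uncertainty [4] and switching variables that evolve during flows [5].

In [1], two parallel proofs establish backstepping with a quadratic penalty (Theorem 3) and with a Lipschitz penalty (Theorem 4). Both assume a *ready-made* pair, whose gap dominates the jumps of the feedback. Other pairs are treated in [1, Secs. VI–VII] by factoring the feedback, adding an auxiliary state, backstepping twice, and checking that weak synergism survives the first stage. Stability is deduced from the hybrid invariance principle [11]. The auxiliary state, the two stages, and the invariance principle also appear in [5].

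We shorten this development as follows.

- Theorem 2 in Section V contains both backstepping theorems, with their original hypotheses and Lyapunov functions. In the error coordinate, decrease, invariance, and the gap can all be read from one pair of equations. These are the three properties checked in [1], but they are checked once, and only an inclusion is needed for the invariant set.

- The same theorem allows a state-dependent weight on the error. If the gap has a uniform positive margin, an explicit weight makes the feedback jumps small enough. This replaces the two-stage construction by a substitution. See Section VI.

- Stability is proved in Section III, for a threshold that is positive off the target set, by counting jumps and taking one limit of solutions of a differential equation.

The statements in [1] cannot be proved exactly as printed. Its formula (33) has a misplaced bracket, and the parenthetical "totally" in its Theorems 3 and 4 fails without a further hypothesis. Section V gives the corrections and counterexamples. Everything else in these two theorems is proved as stated. No result of [1] is used, and its converse theorem is not considered.

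The error coordinate and the cancellation in our proof are those of classical backstepping and passivation [6], [7], [8]. The Lipschitz penalty and the comparison of the gap with the feedback jumps come from [1]. Constant weights are used to preserve the gap in [1], [5], and reshaping the backstepping penalty is a familiar device [9]. Counting jumps is standard for hysteresis switching [10], [5], and the limit argument is LaSalle's [12].

*Notation and terminology:* The set $Q$ is finite, $M\subset\mathbb R^n$ is closed, and $x=(q,z)$ belongs to $\mathbb X=Q\times M$. This product form is implicit in [1], where all modes are compared at each $z$. The gradient $\nabla$ and Jacobian $\mathcal D$ are taken with $q$ fixed. *Smooth* means having as many continuous derivatives as are used.

A set is *weakly invariant* for a differential equation if, for each of its points and each $T>0$, some solution on $[-T,\infty)$ stays in the set and passes through that point at time $0$. Hybrid solutions are as in [13]. They are *complete* if they flow for unbounded time or jump infinitely often. As in [1], a compact set is *globally asymptotically stable* if it is stable, all solutions are bounded, and all complete solutions converge to it.

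## II. SLFF pairs

We recall the definitions of [1]. Consider

$$\dot q=0,\qquad \dot z=f(x,\omega),\qquad x\in\mathbb X, \tag{1}$$

with $f$ continuous and control $\omega\in\mathbb R^m$. Let $\mathcal A\subset\mathcal Y\subset\mathbb X$, with $\mathcal A$ compact and $\mathcal Y$ closed, and let

$$\mathcal B:=\{(q,z)\in\mathbb X:(s,z)\in\mathcal A\text{ for some }s\in Q\}.$$

Let $V:\mathbb X\to\mathbb R_{\ge0}$ be $C^1$ and $\kappa:\mathbb X\to\mathbb R^m$ be continuous. The pair $(V,\kappa)$ is a *candidate* relative to $(\mathcal A,\mathcal Y)$ if $V$ has compact sublevel sets, $V^{-1}(0)=\mathcal A$, and

$$\langle\nabla V(x),f(x,\kappa(x))\rangle\le0\qquad\forall x\in\mathcal Y. \tag{2}$$

Let $\mathcal E$ be the subset of $\mathcal Y$ where equality holds. Let $\Psi$ be the largest subset of $\mathcal E$ that is weakly invariant for (1) with $\omega=\kappa(x)$. Define

$$\mu_V(q,z):=V(q,z)-\min_{s\in Q}V(s,z).$$

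Given a continuous $\delta:\mathbb X\to\mathbb R_{\ge0}$, a candidate is an *SLFF pair with gap exceeding $\delta$* if

$$\mu_V(x)>\delta(x)\qquad\forall x\in\big(\Psi\cup\overline{\mathbb X\setminus\mathcal Y}\big)\setminus\mathcal A. \tag{3}$$

The gap *totally* exceeds $\delta$ if this inequality also holds on $\mathcal B\setminus\mathcal A$.

## III. Stabilization from an SLFF pair

The controller associated with $(V,\kappa)$ and $\delta$ leaves $z$ unchanged at jumps and is given by

$$\begin{aligned}
\omega&=\kappa(x), & x\in C&:=\{\mu_V\le\delta\},\\
q^+&\in\arg\min_{s\in Q}V(s,z), & x\in D&:=\{\mu_V\ge\delta\}.
\end{aligned} \tag{4}$$

The following is [1, Theorem 2]. Appendix A gives a direct proof.

**Theorem 1.** *Let $(V,\kappa)$ be an SLFF pair relative to $(\mathcal A,\mathcal Y)$ with gap exceeding $\delta$, where $\delta>0$ on $\mathbb X\setminus\mathcal A$. Then $\mathcal A\subset C$, and $\mathcal A$ is globally asymptotically stable for (1), (4). If the gap totally exceeds $\delta$, then $\mathcal B$ is globally asymptotically stable as well.*

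## IV. Weak and ready-made SLFF pairs

Suppose that $f(x,\omega)=\phi(x)+\psi(x)\omega$ and that $\phi,\psi,V,\kappa$ are smooth. Let

$$\mathcal W:=\{x\in\mathbb X:\psi(x)^\top\nabla V(x)=0\},$$

and let $\Omega$ be the largest subset of $\mathcal E\cap\mathcal W$ that is weakly invariant under the feedback $\kappa$. Replacing $\Psi$ by $\Omega$ in Section II defines a *weak* SLFF pair with gap *weakly (totally) exceeding* $\delta$. Since $\Omega\subset\Psi$, a smooth SLFF pair is also a weak one. A pair is *pure* if $\mathcal Y=\mathbb X$.

Write

$$\mathcal S:=(\Omega\setminus\mathcal A)\cup\overline{\mathbb X\setminus\mathcal Y}.$$

Given a continuous, positive definite $\sigma:\mathbb R^m\to\mathbb R_{\ge0}$, a weak pair is *(type I) ready-made* relative to $\sigma$ if

$$\mu_V(q,z)>\delta(q,z)+\max_{s\in Q}\sigma\big(\kappa(q,z)-\kappa(s,z)\big)\qquad\forall(q,z)\in\mathcal S. \tag{5}$$

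In [1, (21)–(22)], a continuous upper bound $\varrho$ takes the place of the maximum. The two formulations are equivalent because the maximum is continuous.

## V. Ready-made backstepping in one step

### A. From a weak SLFF pair

Consider the reduced system

$$\dot q=0,\qquad \dot z=\phi_0(x)+\psi_0(x)\omega,\qquad x\in\mathbb X_0, \tag{6}$$

with $\phi_0,\psi_0$ smooth, and its extension

$$\dot q=0,\qquad \dot z=\phi_0(x)+\psi_0(x)\omega,\qquad\dot\omega=u \tag{7}$$

on $\mathbb X_1:=\mathbb X_0\times\mathbb R^m$. Subscripts $0$ and $1$ indicate the system to which an object belongs. Let $(V_0,\kappa_0)$ be a smooth candidate for (6) relative to $(\mathcal A_0,\mathcal Y_0)$, and set

$$\mathcal A_1:=\{(x,\omega):x\in\mathcal A_0,\ \omega=\kappa_0(x)\},\qquad \mathcal Y_1:=\mathcal Y_0\times\mathbb R^m.$$

Functions on $\mathbb X_0$ are also regarded as functions on $\mathbb X_1$.

The design uses:

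- a symmetric, positive definite matrix $\Gamma$;
- a smooth $\rho\in\mathcal K_\infty$ with $\rho'>0$ on $\mathbb R_{\ge0}$;
- a smooth, positive weight $\lambda(z)$;
- a smooth $\Theta:\mathbb R^m\to\mathbb R^m$ such that

$$v^\top\Gamma\,\Theta(v)<0\qquad\forall v\ne0. \tag{8}$$

The damping condition [1, (29)] implies (8). Also, $\Theta(0)=0$: put $v=t\,\Theta(0)$ in (8), divide by $t$, and let $t\downarrow0$.

With the penalty $P(v):=\rho(v^\top\Gamma v)$, define

$$e:=\lambda(z)\big(\omega-\kappa_0(x)\big),\qquad V_1:=V_0(x)+P(e). \tag{9}$$

Along (7), $\dot e=\lambda u+\mathcal D_ze\,(\phi_0+\psi_0\omega)$, where $\mathcal D_ze$ is the Jacobian of $e$ in $z$. Hence $u$ can assign $\dot e$ freely. Writing $f_0:=\phi_0+\psi_0\kappa_0$ and $h:=\psi_0^\top\nabla V_0/\lambda$, we take

$$\kappa_1:=\frac1\lambda\left[\frac{\Theta(e)-\frac12\Gamma^{-1}h}{\rho'(e^\top\Gamma e)}-\mathcal D_ze\,(\phi_0+\psi_0\omega)\right]. \tag{10}$$

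With $u=\kappa_1$, system (7) becomes

$$\dot z=f_0+\frac{\psi_0e}{\lambda},\qquad 2\rho'(e^\top\Gamma e)\,\Gamma\dot e=2\Gamma\Theta(e)-h. \tag{11}$$

A switch from $q$ to $s$ at fixed $(z,\omega)$ changes $e$ to $e+d_s(x)$, where

$$d_s(q,z):=\lambda(z)\big(\kappa_0(q,z)-\kappa_0(s,z)\big).$$

**Theorem 2.** *Let $(V_0,\kappa_0)$ be a smooth candidate for (6) relative to $(\mathcal A_0,\mathcal Y_0)$, and let $\delta:\mathbb X_0\to\mathbb R_{\ge0}$ be continuous. Assume one of the following:*

*(a) $\mathcal Y_0=\mathbb X_0$, and $\sigma:=P$;*

*(b) $P$ is globally Lipschitz with constant $L$, and $\sigma(v):=L|v|$.*

*If*

$$\mu_{V_0}(x)>\delta(x)+\max_{s\in Q}\sigma(d_s(x))\qquad\forall x\in\mathcal S_0, \tag{12}$$

*then $(V_1,\kappa_1)$ is an SLFF pair for (7) relative to $(\mathcal A_1,\mathcal Y_1)$ with gap exceeding $\delta$. If $\delta$ is positive valued, the associated controller (4) globally asymptotically stabilizes $\mathcal A_1$.*

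The proof is in Appendix B. For $\lambda\equiv1$, condition (12) is the ready-made condition (5), and

$$\kappa_1=\frac{\Theta(e)-\frac12\Gamma^{-1}\psi_0^\top\nabla V_0}{\rho'(e^\top\Gamma e)}+\mathcal D\kappa_0\,(\phi_0+\psi_0\omega). \tag{13}$$

Thus case (a) with $\rho(r)=r$ is [1, Theorem 3], and case (b) is [1, Theorem 4]. Their "total" form is treated in Section V-B.

In [1, (33)], the last term of (13) is also divided by $\rho'$. This is a misprint, since the derivative calculation in [1] requires (13). The next example shows that the printed formula fails.

**Example 1.** Take one mode, $\mathcal Y_0=\mathbb X_0$, and

$$\dot z=\omega,\quad V_0=\tfrac12z^2,\quad \kappa_0=-z,\quad \Gamma=1,\quad \Theta(v)=-v,\quad \rho(r)=6(\sqrt{1+r}-1).$$

Then $P$ is $6$-Lipschitz and $\mathcal S_0=\emptyset$, so the hypotheses of [1, Theorem 4] hold. At $(z,\omega)=(0,1)$ the printed formula gives $u=-2/\rho'(1)$. Hence $\dot V_1=2\rho'(1)-4=3\sqrt2-4>0$, in violation of (2). $\square$

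### B. The total gap

The set $\mathcal B_1\setminus\mathcal A_1$ can contain points that lie over $\mathcal A_0$, where the ready-made condition says nothing. This happens when two modes share a point of $\mathcal A_0$ but prescribe different controls there.

**Proposition 1.** *Under the hypotheses of Theorem 2, suppose that the gap of $(V_0,\kappa_0)$ weakly totally exceeds $\delta$. Then the gap of $(V_1,\kappa_1)$ totally exceeds $\delta$ if and only if*

$$P(d_s(q,z))>\delta(q,z)\quad\text{whenever }(q,z),(s,z)\in\mathcal A_0\text{ and }d_s(q,z)\ne0. \tag{14}$$

Condition (14) holds automatically if $\kappa_0(q,z)=\kappa_0(s,z)$ whenever $(q,z),(s,z)\in\mathcal A_0$. It does not follow from the hypotheses of [1].

**Example 2.** Let $Q=\{1,2\}$, $\mathcal Y_0=\mathbb X_0=Q\times\mathbb R$, and

$$\dot z=z\omega,\qquad V_0=z^2,\qquad\kappa_0=-q.$$

Then $\Omega_0=\mathcal B_0=\mathcal A_0=Q\times\{0\}$. The pair is therefore ready-made, with gap weakly totally exceeding every $\delta$. Take $\lambda\equiv1$ and $\Gamma=1$. The point $(q,z,\omega)=(1,0,-2)$ belongs to $\mathcal B_1\setminus\mathcal A_1$, and there $\mu_{V_1}=\rho(1)$. So the total conclusion of both theorems in [1] fails for $\delta\equiv2\rho(1)$. $\square$

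## VI. Backstepping without extra states

The quantities $d_s$ in (12) are proportional to $\lambda$, while $\mu_{V_0}$ and $\mathcal S_0$ do not depend on $\lambda$. Any uniform margin in the gap can therefore absorb the feedback jumps.

**Corollary 1.** *Let $(V_0,\kappa_0)$ be a weak SLFF pair for (6) relative to $(\mathcal A_0,\mathcal Y_0)$ with gap weakly exceeding $\delta+\varepsilon$, where $\delta\ge0$ is continuous and $\varepsilon>0$ is constant. Choose $\Gamma=I$, $\Theta(v)=-v$, $\rho(r)=\sqrt{1+r}-1$, and*

$$\lambda(z)=\frac{\varepsilon}{2\big(1+\sum_{s\in Q}|\kappa_0(s,z)|^2\big)}. \tag{15}$$

*Then $(V_1,\kappa_1)$ is an SLFF pair for (7) relative to $(\mathcal A_1,\mathcal Y_1)$ with gap exceeding $\delta+\varepsilon/2$. The controller (4) with this threshold globally asymptotically stabilizes $\mathcal A_1$.*

The hypothesis is the one used in [1, Sec. VII], and the conclusion concerns (7) itself, with no auxiliary state. Proposition 1, with threshold $\delta+\varepsilon/2$, governs the total form. It is observed in [1, Sec. IV-B] that one can also make a pair ready-made by composing $V_0$ with a suitably chosen $\mathcal K_\infty$ function. The weight (15) is explicit and leaves $V_0$ unchanged.

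**Example 3 (3-D pendulum).** After a change of torque, the reduced pendulum dynamics are $\dot z=[z]_\times\omega$, $\dot\omega=u$, where $z\in\mathbb S^2$ and $[z]_\times\omega=z\times\omega$. As in [1], [3], assume that $(V_0,0)$ is a weak, pure pair with gap weakly exceeding a constant $c>0$.

Since $d_s\equiv0$, Theorem 2 applies with $\lambda\equiv1$, $\rho(r)=r$, $\Gamma=I/2$, and $\Theta(v)=-v$. It gives the pair

$$V_1=V_0+\tfrac12|\omega|^2,\qquad\kappa_1=-\omega-[z]_\times^\top\nabla V_0,$$

with gap exceeding $c$. Applying Corollary 1 to this pair, with $\delta=0$ and $\varepsilon=c$, makes $u$ a controller state and gives a gap exceeding $c/2$. The torque then has no jumps. Three states are added, whatever the number of modes. $\square$

## VII. Appendices

### A. Proof of Theorem 1

Since $\mu_V=0$ on $\mathcal A$, we have $\mathcal A\subset C$. By (3), the closed set $C$ satisfies $C\subset\mathcal Y$ and $C\cap\Psi\subset\mathcal A$. So $V$ does not increase during flows, and it drops by at least $\delta$ at jumps. Hence $\mathcal A$ is stable and all solutions are bounded.

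Suppose that $V$ decreases to some $c>0$ along a complete solution. The solution stays in a compact set disjoint from $\mathcal A$, on which $\delta$ has a positive minimum. It therefore jumps finitely often, and ends as a bounded solution $x(t)\in C$ of the closed-loop differential equation on a half-line.

The shifts $x(\cdot+k)$, $k\in\mathbb N$, are uniformly bounded and uniformly Lipschitz. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to some $y:\mathbb R\to C\cap\{V=c\}$. Passing to the limit in the integral equation shows that $y$ is a solution. As $V$ is constant along $y$, the range of $y$ is a weakly invariant subset of $\mathcal E$. It thus lies in $C\cap\Psi\subset\mathcal A$, contradicting $c>0$. So $V\to0$, and the solution converges to $\mathcal A$.

If the gap totally exceeds $\delta$, then $\mathcal B\cap C\subset\mathcal A$. Given a neighborhood $U$ of $\mathcal B$, choose $\eta>0$ with $\{V<\eta\}\subset U$. The set

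$$\big\{(q,z)\in U:\min_sV(s,z)<\eta\big\}\setminus\big(C\cap\{V\ge\eta\}\big)$$

is a neighborhood of $\mathcal B$. A solution starting there has $V<\eta$ initially if it begins by flowing, and after one jump if it begins by jumping. It therefore stays in $U$, so $\mathcal B$ is stable. Attractivity follows from $\mathcal A\subset\mathcal B$. $\blacksquare$

### B. Proof of Theorem 2

*Decrease.* The map $(x,\omega)\mapsto(x,e)$ is a homeomorphism of $\mathbb X_1$, so $V_1=V_0(x)+P(e)$ has compact sublevel sets and zero set $\mathcal A_1$. By (11), its derivative along the closed-loop vector field is

$$\dot V_1=\langle\nabla V_0,f_0\rangle+h^\top e+e^\top\big(2\Gamma\Theta(e)-h\big)=\langle\nabla V_0,f_0\rangle+2e^\top\Gamma\Theta(e).$$

Both terms on the right are nonpositive on $\mathcal Y_1$. Thus $(V_1,\kappa_1)$ is a candidate, and by (8) we have $x\in\mathcal E_0$ and $e=0$ on $\mathcal E_1$.

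*Invariance.* Along a solution that stays in $\mathcal E_1$, we have $e\equiv0$, so (11) reads $\dot z=f_0$, $h=0$. The projection of $\Psi_1$ onto $\mathbb X_0$ is therefore a weakly invariant subset of $\mathcal E_0\cap\mathcal W_0$. Hence $x\in\Omega_0$ and $e=0$ on $\Psi_1$.

*Gap.* Let $(x,\omega)\in\big(\Psi_1\cup\overline{\mathbb X_1\setminus\mathcal Y_1}\big)\setminus\mathcal A_1$. Then either $x\in\Omega_0\setminus\mathcal A_0$ and $e=0$, or $x\in\overline{\mathbb X_0\setminus\mathcal Y_0}$. In both cases $x\in\mathcal S_0$. Moreover, $P(e+d_s)-P(e)\le\sigma(d_s)$ for every $s$: under (a) because only the first alternative can occur, and under (b) by the Lipschitz bound. Taking $s$ to minimize $V_0(\cdot,z)$ and using (12),

$$\mu_{V_1}(x,\omega)\ge V_1(q,z,\omega)-V_1(s,z,\omega)\ge\mu_{V_0}(x)-\sigma(d_s(x))>\delta(x).$$

This is (3). The last assertion follows from Theorem 1. $\blacksquare$

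### C. Proof of Proposition 1

The points of $\mathcal B_1$ are exactly the points $(q,z,\kappa_0(s,z))$ with $(s,z)\in\mathcal A_0$. At such a point, $V_1$ vanishes in mode $s$ and $e=-d_s(q,z)$, so

$$\mu_{V_1}=V_0(q,z)+P(d_s(q,z)).$$

If $(q,z)\notin\mathcal A_0$, then $(q,z)\in\mathcal B_0\setminus\mathcal A_0$, and $\mu_{V_1}\ge V_0(q,z)=\mu_{V_0}(q,z)>\delta(q,z)$. If $(q,z)\in\mathcal A_0$, then the point lies outside $\mathcal A_1$ exactly when $d_s(q,z)\ne0$, and the required inequality is (14). $\blacksquare$

### D. Proof of Corollary 1

The penalty $P(v)=\sqrt{1+|v|^2}-1$ is $1$-Lipschitz. Since $a+b\le1+a^2+b^2$ for real $a,b$, the weight (15) gives $|d_s|\le\varepsilon/2$ for $s\ne q$, while $d_q=0$.

On $\mathbb X_0\setminus\mathcal Y_0$ we have $V_0\ge\mu_{V_0}>\varepsilon$, so the closure of this set misses $\mathcal A_0$. The hypothesis therefore gives $\mu_{V_0}>\delta+\varepsilon$ on all of $\mathcal S_0$. Thus (12) holds with $\sigma(v)=|v|$ and with $\delta+\varepsilon/2$ in place of $\delta$, and Theorem 2(b) applies. $\blacksquare$
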